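# Path-Based Conditions for Network Identifiability: Sharp Thresholds in the Number of Excitations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When all nodes of a linear dynamical network are excited, vertex-disjoint paths characterize its generic identifiability. We determine whether such a characterization can exist under partial excitation and measurement, in the usual single-frequency complex model with generic known transfer functions. We call a condition *path-based* if it is a finite Boolean combination of tests, each asking for sets of nodes and edges with a monadic second-order property and an arbitrary relation between their sizes. This covers disjoint paths, cuts, parity, uniqueness and Hall-type inequalities.

For separable networks with at most $m$ excitations, a path-based characterization exists if and only if $m\le2$. We give it explicitly, and it can be checked in polynomial time. For arbitrary networks with at most $m$ excitations, one exists if and only if $m\le1$. None exists for the class of acyclic networks whose transfer functions are all unknown. These results hold for global and for local identifiability, and need no complexity-theoretic assumption. We also disprove a conjecture of Legat and Hendrickx on bijective assignations.

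## I. INTRODUCTION

We study whether the identifiability of a dynamical network can be read from the paths of its graph. The node signals $w$, excitations $r$, measurements $y$ and noises $v_1,v_2$ obey

$$w(t)=G(q)w(t)+Br(t)+v_1(t),\qquad y(t)=Cw(t)+v_2(t).\tag{1}$$

Here $B$ selects a set $\mathcal B$ of $n_B$ excited nodes, and $C$ selects a set $\mathcal C$ of $n_C$ measured nodes. The edge $i\to j$, with *tail* $i$ and *head* $j$, carries the transfer function $G_{ji}$. The graph is given. The transfer functions on a set $E^\Delta$ of edges are unknown, the others are known, and the data consist of $C(I-G)^{-1}B$.

Under full excitation, Hendrickx, Gevers and Bazanella [2] characterize generic identifiability by vertex-disjoint paths. Under partial excitation and measurement, results are available for particular topologies [3] and for single modules [4], and [5] gives a necessary condition.

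Legat and Hendrickx characterize generic *local* identifiability by a rank test [6], and ask for a graph-theoretical equivalent. In [1], the starting point of this work, they assign the unknown edges to excitation–measurement pairs. They obtain necessary path conditions and sufficient ones, and conjecture a stronger form. In [7] they introduce separable networks, and show that such a network is identifiable exactly when some signed count of path collections is nonzero. How to check this efficiently is left open. Hansson [8] has since shown that local and global identifiability differ in general.

In this paper we determine for which numbers of excitations a necessary and sufficient path-based condition exists, in the sense of Definition 3 below.

| Networks | One excitation | Two excitations | Three or more |
|---|---|---|---|
| Separable | exists | exists | does not exist |
| Arbitrary | exists | does not exist | does not exist |

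The first column is elementary. For separable networks with two excitations, we also find the dimension of the ambiguity and the individual edges that can be recovered. With no bound on $n_B$, the impossibility extends to networks without known transfer functions.

The positive result reduces the problem to symbolic matrices with $2\times2$ blocks. Iwata and Murota [9] proved a minimax theorem for such matrices, and Hirai and Iwamasa [10] gave a matching theory and an algorithm. Our cuts and routings are network forms of their certificates. We give a short direct proof, using a first-order argument that goes back to Flanders [11].

The negative results use von Staudt's ruler arithmetic [12] and a finiteness theorem of Courcelle [13]. Finiteness arguments of this kind were applied to matroid representability in [14]. Exchanging segments while preserving counts is a familiar device for automata with cardinality constraints [15].

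**Assumptions:** As in [1], [6], [7], we work at one frequency, so that $G$ is a complex matrix. It has zero diagonal, and $T(G)=(I-G)^{-1}$ exists. Noise is not exploited. *Generic* means for almost all values of both the known and the unknown transfer functions. All proofs are in the Appendix.

## II. IDENTIFIABILITY AND PATH-BASED CONDITIONS

**Definition 1:** Let $\tilde G$ range over the matrices that differ from $G$ only on $E^\Delta$. The network is *identifiable* at $G$ if $CT(\tilde G)B=CT(G)B$ implies $\tilde G=G$. It is *locally identifiable* at $G$ if this holds for all $\tilde G$ near $G$. An unknown edge is identifiable at $G$ if the same equality forces $\tilde G$ and $G$ to agree on that edge.

We call row $i$ of $T(G)B$ the *signal* of node $i$, and denote it by $u_i\in\mathbb C^{n_B}$.

### A. Algebraic condition

By [6] and [1, Proposition 2.1], a network is generically locally identifiable if and only if the linear map

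$$K(G):\ \Delta\longmapsto C\,T(G)\,\Delta\,T(G)\,B,\tag{2}$$

defined on matrices supported on $E^\Delta$, is generically injective. Ranks are linked to paths as follows.

**Lemma 2.1** ([16], [2])**:** The submatrix of $T(G)$ with rows $\mathcal I$ and columns $\mathcal J$ has generic rank $\beta_{\mathcal J\to\mathcal I}$, the maximum number of vertex-disjoint paths from $\mathcal J$ to $\mathcal I$. Paths of length zero are allowed.

**Definition 2** ([7])**:** A network is *separable* if its nodes can be partitioned into $V_B\supseteq\mathcal B$ and $V_C\supseteq\mathcal C$ so that each known edge lies within one part and each unknown edge goes from $V_B$ to $V_C$.

In a separable network, the data depend linearly on the unknowns, through the map $K$. Global and local identifiability therefore both amount to the injectivity of $K$.

### B. Path-based conditions

To prove that no path-based characterization exists, we need a definition broad enough to contain the conditions one would try.

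A *formula* is a statement of counting monadic second-order logic about the graph [13]. It may quantify over nodes, edges, and sets of nodes and edges, and may use the Boolean connectives. Its atoms are equality, membership, "is the tail of", "is the head of", "is excited", "is measured", "is unknown", and congruences $|X|\equiv a\pmod p$ with fixed $a,p$.

**Definition 3:** A *test* is a statement of the form

$$\exists X_1,\dots,X_k:\quad\varphi(X_1,\dots,X_k)\ \text{ and }\ (|X_1|,\dots,|X_k|)\in\Lambda,\tag{3}$$

where the $X_i$ are sets of nodes and edges, $\varphi$ is a formula, and $\Lambda$ is any subset of $\mathbb N^k$. A *path-based condition* is a Boolean combination of finitely many tests. It *characterizes* a property on a class of networks if it agrees with that property on every network of the class.

A formula can say that an edge set consists of vertex-disjoint paths between two node sets, that a set is disconnecting, or that a set with a given property is unique. By Menger's theorem, it can therefore say that a disconnecting set is minimum, so $\Lambda$ may involve the numbers $\beta$. The following conditions are thus path-based:

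- The condition of [2], that the out-neighbors of every node have vertex-disjoint paths to $\mathcal C$.
- Inequalities over all edge sets, such as $|F|\le\beta_{\mathcal B\to\mathrm{tails}(F)}\,\beta_{\mathrm{heads}(F)\to\mathcal C}$ for all $F\subseteq E^\Delta$.
- For fixed $n_B$, the existence and the uniqueness of the excitation assignation of [1, Lemma 4.2], since it is a partition of $E^\Delta$ into $n_B$ sets.

## III. EXACT CONDITIONS FOR ONE OR TWO EXCITATIONS

We record the case of one excitation for completeness.

**Proposition 3.1:** If $n_B\le1$, generic identifiability and generic local identifiability are both equivalent to the following condition. Every unknown edge has its tail reachable from $\mathcal B$, and there are $|E^\Delta|$ vertex-disjoint paths from the heads of the unknown edges to $\mathcal C$.

Now take a separable network with $n_B=2$. An unknown edge with an unreachable tail has no effect on the data, so we assume that there is none. Two unknown edges are *independent* if two vertex-disjoint paths lead from $\mathcal B$ to their two tails.

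We describe the measured part by a bipartite graph $H$, with sides

$$\mathcal S=E^\Delta\cup(V_C\setminus\mathcal C),\qquad\mathcal R=\{j^*:j\in V_C\}.$$

The edges of $H$ are called *links*. An unknown edge with head $j$ is linked to $j^*$. A node $i\in V_C\setminus\mathcal C$ is linked to $i^*$, and to $j^*$ for every edge $i\to j$.

**Definition 4:** A *routing* of $F\subseteq E^\Delta$ is a matching of $H$ whose vertices in $\mathcal S$ are exactly $F\cup(V_C\setminus\mathcal C)$. Given routings $M_1$ of $F$ and $M_2$ of $E^\Delta\setminus F$, two unknown edges are *partners* if they are the two ends of a path of $M_1\cup M_2$.

A routing encodes vertex-disjoint paths from the heads of $F$ to $\mathcal C$, possibly with further disjoint cycles. Each unmeasured node on them is matched to its successor, and each other unmeasured node to its own copy.

**Definition 5:** A *cut* is a height function $h:\mathcal S\cup\mathcal R\to\{0,1,2\}$ such that:

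1. $h(\alpha)\le1$ for every $\alpha\in E^\Delta$;
2. $h(s)\le h(r)$ whenever $s\in\mathcal S$ is linked to $r\in\mathcal R$;
3. no path of $H$ whose vertices all have height 1 joins two independent unknown edges.

Its *excess* is $\sum_{s\in\mathcal S}h(s)-\sum_{r\in\mathcal R}h(r)$.

**Theorem 3.1:** Consider a separable network with two excitations, in which all tails of unknown edges are reachable from $\mathcal B$. The following are equivalent:

- **(a)** The network is generically identifiable.
- **(b)** Some $F\subseteq E^\Delta$ and its complement have routings for which any two partners are independent.
- **(c)** No cut has positive excess.

Moreover, the generic dimension of $\ker K$ is the maximum excess of a cut, and can be computed in deterministic polynomial time. An unknown edge is generically identifiable if and only if it has height 0 in some cut of maximum excess.

Cycles are allowed, and the numbers of unknown edges and of measurements are arbitrary.

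**Example 3.1:** Let the only unknown edges be $\alpha,\alpha'$, and let their heads $i,j$ feed a single measured node $c$. They must be routed separately, and the path $\alpha,i^*,i,c^*,j,j^*,\alpha'$ makes them partners. If they are not independent, giving height 1 to this path yields a cut of excess $4-3=1$.

Theorem 3.1 also bears on arbitrary topologies. In the version of [7], decoupled identifiability is the identifiability of a separable network built from two independently weighted copies of the graph. The theorem characterizes this notion for every network with two excitations.

## IV. LIMITS OF PATH-BASED CONDITIONS

With two excitations, signals are points on a projective line, and Theorem 3.1 uses only which of them coincide. With three excitations they are points in a projective plane, where incidence theorems create further ambiguities.

**Example 4.1:** Excite $b_1,b_2,b_3$. Through known edges, feed nodes $p_1,p_2,p_3$ from $b_1,b_2$, and nodes $q_1,q_2,q_3$ from $b_1,b_3$. For $i\ne j$, let node $h_{ij}$ receive unknown edges from $p_i$ and $q_j$. Through known edges, each pair $\{h_{ij},h_{ji}\}$ feeds one measured node, and $h_{12},h_{13},h_{23}$ feed a fourth. There are 12 unknowns and 12 data.

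The unknowns can shift the signal of $h_{ij}$ by any vector in the span of $u_{p_i},u_{q_j}$. The first three measurements confine these shifts to the intersection points of the lines $p_iq_j$ and $p_jq_i$. By Pappus's theorem, those three points are collinear. Nonzero shifts can therefore cancel in the fourth measurement, and the network is not identifiable.

To defeat every path-based condition, we build networks that compare integers. The *value* $\operatorname{val}(\mathsf w)$ of a word over $\{\mathsf a,\mathsf d\}$ is computed from left to right, starting from 0. The letter $\mathsf a$ adds one, and $\mathsf d$ doubles.

**Definition 6:** A *counter family* is built from a finite set of *shared nodes* and three fixed subnetworks called *blocks*, which may receive edges from the shared nodes. The start block has an exit node. The blocks $\mathsf a$ and $\mathsf d$ each have an entry node and an exit node.

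The *chain* of a word is a start block followed by one block per letter, each exit being identified with the next entry. For all $N,\kappa\ge1$ and all words $\mathsf w_1,\dots,\mathsf w_N$, the family has one network, made of their chains and of a remainder that depends only on $N,\kappa$. The chains meet each other only in the shared nodes. They meet the remainder only there and in their final exits. The *balance* of this network is

$$e=\sum_{k=1}^N\operatorname{val}(\mathsf w_k)-\kappa .$$

**Lemma 4.1:** Take a counter family, a path-based condition and $e_0\in\{0,1\}$. For some integer $\rho\ge2$, the family contains networks of balances $e_0$ and $e_0+\rho$ on which the condition has the same truth value.

Identifiability, in contrast, does detect the balance.

**Proposition 4.1:** There is a counter family of acyclic separable networks, with $n_B=3$ and $|E^\Delta|=n_Bn_C$, in which generic identifiability and generic local identifiability are both equivalent to $e\ne0$. The same equivalences hold in a counter family of acyclic networks with no known edge, in which $n_B$ is unbounded.

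Without separability, a second mechanism appears. Adding an unknown multiple of one signal to another preserves their determinant. This lets a network with only two excitations multiply unknown gains.

**Proposition 4.2:** There is a counter family of acyclic networks, with $n_B=2$ and $|E^\Delta|=n_Bn_C$, in which generic local identifiability is equivalent to $e\neq0$, and generic identifiability is equivalent to $|e|=1$.

Together with Section III, these statements give our main result.

**Theorem 4.1:** Let $m\ge1$. Each statement below holds both for generic identifiability and for generic local identifiability.

- **(i)** On separable networks with $n_B\le m$, the property has a path-based characterization if and only if $m\le2$.
- **(ii)** On all networks with $n_B\le m$, it has one if and only if $m=1$.
- **(iii)** On networks with no known edge, and with no bound on $n_B$, it has none.

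The negative statements remain true for acyclic networks. In (i) and (ii) one may also require $|E^\Delta|=n_Bn_C$. The same results hold with the roles of $n_B$ and $n_C$ exchanged.

## V. DISCUSSION

Beyond the thresholds, every sufficient path-based condition misses some identifiable network, and every necessary one accepts some unidentifiable network. These networks depend on the condition and can be large. The rank test of [6] and the signed counts of [7] remain valid, but they cannot be simplified into conditions of the form of Definition 3.

That definition does not allow quantification over arbitrary bijections, so the conjecture in [1, Section V] needs a separate answer. For $|E^\Delta|=n_Bn_C$, it proposes that every generically decoupled-identifiable network has a *bijection* $\sigma:E^\Delta\to\mathcal B\times\mathcal C$ such that:

1. each unknown edge lies on a path from its assigned excitation to its assigned measurement;
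2. the edges assigned to any one excitation have $n_C$ vertex-disjoint paths from their heads to $\mathcal C$;
3. the edges assigned to any one measurement have $n_B$ vertex-disjoint paths from $\mathcal B$ to their tails.

On separable networks, generic decoupled identifiability coincides with generic identifiability. The next result therefore refutes the conjecture.

**Proposition 5.1:** There is a generically identifiable separable network with $n_B=n_C=7$ and 49 unknown edges that has no such bijection.

We note two limits of our results. First, the global statement of Proposition 4.2 counts complex solutions, as the single-frequency model prescribes. Second, the decoupled identifiability of [1] differs from that of [7] in that the two copies share their known transfer functions. The impossibility for three excitations applies to both versions, but we have not characterized the version of [1] for non-separable networks with two excitations.

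## VI. CONCLUSION

We asked whether the path characterization known under full excitation extends to partial excitation and measurement. Within the class of Definition 3, it extends to separable networks with up to two excitations, and to arbitrary networks with one. In each case one more excitation makes it impossible.

Exact path-based conditions for more excitations must therefore restrict the topology or the placement of signals. Determining which restrictions suffice is an open problem.

## APPENDIX

### A. Proofs of Section III

**Proof of Proposition 3.1:** The case $n_B=0$ is trivial. For $n_B=1$, the column of $K$ for an unknown edge $i\to j$ is the scalar $u_i$ times column $j$ of $CT$. By Lemma 2.1, the stated condition is equivalent to generic injectivity of $K$, and hence to generic local identifiability.

Suppose that it holds, that $G$ is generic, and that $\tilde G=G+\Delta$ gives the same data. With $\tilde T=T(\tilde G)$, we have $\tilde T-T=T\Delta\tilde T$, so $CT(\Delta\tilde TB)=0$. The vector $\Delta\tilde TB$ is supported on the heads of unknown edges, where the columns of $CT$ are independent. It therefore vanishes. Hence $\tilde TB=TB$ and $\Delta TB=0$. The heads are distinct and the tail signals are nonzero, so $\Delta=0$. ∎

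**Proof of Theorem 3.1:**

*Step 1: a block matrix.* Let $\mathbb F$ be the field of rational functions in the transfer functions within $V_B$. Let $u_\alpha\in\mathbb F^2$ be the signal of the tail of $\alpha$. By Lemma 2.1, each $u_\alpha$ is nonzero, and two of them are linearly independent exactly when their edges are independent.

Write $z_j$ for row $j$ of $T\Delta TB$. Then $\ker K$ is isomorphic to the space of solutions $(\Delta,z)$ of

$$z_j-\sum_{i\in V_C}G_{ji}z_i-\sum_{\alpha\text{ with head }j}\Delta_\alpha u_\alpha=0\quad(j\in V_C),\qquad z_c=0\quad(c\in\mathcal C).\tag{4}$$

Give each link an indeterminate $x_{rs}$, set $x_{rs}=0$ for other pairs, and let $\mathbb K=\mathbb F(x)$. Put $U_\alpha=\mathbb Ku_\alpha$ for unknown edges and $U_i=\mathbb K^2$ for nodes of $\mathcal S$. Define

$$A:\bigoplus_{s\in\mathcal S}U_s\to\bigoplus_{r\in\mathcal R}\mathbb K^2,\qquad(Az)_r=\sum_sx_{rs}z_s .$$

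Rescaling each $z_s$ turns $Az=0$ into (4), with the algebraically independent coefficients $G_{ji}=-x_{j^*i}/x_{i^*i}$. Thus $\dim\ker A$ is the generic dimension of $\ker K$. Likewise, $\alpha$ is generically identifiable exactly when $z_\alpha=0$ throughout $\ker A$.

*Step 2: every excess is at most $\dim\ker A$.* Given a cut, assign to each vertex $v$ a subspace $W_v\subseteq\mathbb K^2$ of dimension $h(v)$. On each connected component of the vertices of height 1, use a single line. By condition 3 of Definition 5, this line can be chosen to contain $u_\alpha$ for all unknown edges $\alpha$ of the component.

Then $W_s\subseteq U_s$, and $W_s\subseteq W_r$ on every link. So $A$ maps $\bigoplus W_s$ into $\bigoplus W_r$, and

$$\dim\Big(\ker A\cap\bigoplus_sW_s\Big)\ge\text{excess of }h.\tag{5}$$

*Step 3: some cut attains equality.* Call a subspace of $\mathbb K^2$ *constant* if it is spanned by vectors of $\mathbb F^2$. A nonconstant subspace is necessarily a line. Orthogonal complements, for the standard bilinear form, preserve constancy.

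Let $Z_s$ be the projection of $\ker A$ on component $s$, and let $W_s$ be the smallest constant subspace containing $Z_s$. Let $W_r$ be the sum of the $W_s$ over all $s$ linked to $r$. The restriction $A'$ of $A$ to $\bigoplus W_s$ has the same kernel as $A$, and its image lies in $\bigoplus W_r$. Let $\Omega$ be the orthogonal complement of this image in $\bigoplus_r\mathbb K^2$, and let $\Omega_r$ be its projection on component $r$.

Take $z\in\ker A$ and $\omega\in\Omega$. For a link $rs$, differentiate $Az=0$ with respect to $x_{rs}$ and pair the result with $\omega$. The derivative of $z$ lies in the domain of $A'$, because that domain is a sum of constant subspaces. This leaves $\omega_r^\top z_s=0$. Hence

$$\Omega_r\perp Z_s\quad\text{on every link}.\tag{6}$$

We claim that $\Omega_r\perp W_s$ on every link. This follows from (6) whenever $Z_s$ or $\Omega_r$ is constant. Suppose that both are nonconstant on some link $r_0s_0$. Let $D$ be the component containing that link in the subgraph induced by the vertices with nonconstant $Z_s$ or $\Omega_r$.

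By (6), there are nonzero orthogonal vectors $a,b$ with $Z_s=\mathbb Ka$ and $\Omega_r=\mathbb Kb$ throughout $D$. If $s\notin D$ is linked to $D$, then $Z_s$ is constant and lies in the nonconstant line $\mathbb Ka$, so $Z_s=0$. Similarly, $\Omega_r=0$ if $r\notin D$ is linked to $D$.

Choose $z\in\ker A$ and $\omega\in\Omega$ with $z_{s_0}\ne0$ and $\omega_{r_0}\ne0$. On $D$, write $z_s=\xi_sa$ and $\omega_r=\eta_rb$, and let $X=(x_{rs})_{r,s\in D}$. From $Az=0$ we get $X\xi=0$. For $s\in D$ we have $W_s=\mathbb K^2$, so $\sum_rx_{rs}\omega_r=0$, which gives $\eta^\top X=0$. Differentiating $X\xi=0$ with respect to $x_{r_0s_0}$ and multiplying by $\eta^\top$ yields $\eta_{r_0}\xi_{s_0}=0$. This contradiction proves the claim.

Thus $\Omega$ is orthogonal to $\bigoplus W_r$, so the image of $A'$ equals $\bigoplus W_r$. Consequently

$$\dim\ker A=\sum_s\dim W_s-\sum_r\dim W_r .$$

The function $h(v)=\dim W_v$ is a cut. Conditions 1 and 2 are immediate, and condition 3 holds because linked vertices of height 1 carry the same line. This proves the formula for $\dim\ker K$, and the equivalence of (a) and (c).

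*Step 4: single edges.* If $z_\alpha=0$ throughout $\ker A$, the cut of Step 3 has $h(\alpha)=0$. Conversely, for a cut of maximum excess, (5) forces $\ker A\subseteq\bigoplus W_s$. If this cut has $h(\alpha)=0$, then $z_\alpha=0$ throughout $\ker A$.

*Step 5: routings.* Let $M_1,M_2$ route complementary sets, and obtain $A_M$ from $A$ by setting to zero all indeterminates outside $M_1\cup M_2$. We show that $A_M$ is injective exactly when all partners are independent.

The graph $M_1\cup M_2$ has degrees at most two, and each unknown edge has degree one in it. The map $A_M$ splits over its components, which are of two kinds.

- The component contains at most one unknown edge. Then one of $M_1,M_2$ covers all its vertices in $\mathcal S$. Specializing $x$ to the indicator of that matching shows that this block of $A_M$ is injective.
- The component is a path between partners $\alpha,\alpha'$. Its equations make each $z_s$ a prescribed nonzero multiple of the preceding one. A nonzero solution exists exactly when $U_\alpha=U_{\alpha'}$.

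Specialization cannot increase rank, so (b) implies (a).

Conversely, suppose that $A$ is injective. Write it as a scalar matrix with rows $(r,1),(r,2)$, one column per unknown edge, and columns $(i,1),(i,2)$ for each node of $\mathcal S$. Choose a nonzero maximal minor, a monomial in $x$ with nonzero coefficient in it, and a nonzero term of the Leibniz expansion having that monomial.

Column $(i,k)$ is supported on rows of the form $(r,k)$. Hence the entries of this term in the rows $(r,k)$ form a routing $M_k$, and $M_1,M_2$ route complementary sets. The monomial survives in the same minor of $A_M$. So $A_M$ is injective, which gives (b).

*Step 6: complexity.* Number the classes of mutually non-independent unknown edges, which can be found by maximum flows. Steps 2 and 3 apply equally over $\mathbb Q$, with $u_\alpha=(1,k)$ for $\alpha$ in class $k$, and give the same kernel dimension. After padding with zero columns, $A$ then has the form $(x_{rs}A_{rs})$ with rational $2\times2$ blocks $A_{rs}$. The rank of such a matrix is computable in deterministic polynomial time [10, Theorem 1.1]. ∎

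### B. Proofs of Section IV

Fix a formula $\varphi(X_1,\dots,X_k)$ and a number of terminals. A *piece* is a network, possibly with parallel edges, that has this number of distinct numbered terminal nodes. Its nodes and edges carry *marks* recording their membership in the $X_i$.

Two pieces can be glued along their terminals if corresponding terminals have the same marks and the same excited and measured status. Write $P\approx P'$ if their terminals agree in this sense and if, for every piece $Q$ that can be glued to them, the two glued networks agree on $\varphi$. We use Courcelle's recognizability theorem in the following form.

**Lemma B.1** ([13])**:** The relation $\approx$ has finitely many classes.

**Proof of Lemma 4.1:** Suppose that the condition uses $p$ tests, and give them disjoint lists of set variables. View each marked prefix of a chain as a piece, whose terminals are the shared nodes and its last exit. Let $\approx$ now denote equivalence for all $p$ formulas at once. By Lemma B.1 it has a finite number $\nu$ of classes. Appending the same marked segment to equivalent prefixes gives equivalent prefixes, since the segment can be regarded as part of $Q$.

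Put $\ell=2\nu$ and $L=\ell\,2^{\ell+1}$. For a permutation $\pi$ of $\{1,\dots,\ell\}$, let

$$\mathsf w_\pi=(\mathsf a^{\pi(1)}\mathsf d)\cdots(\mathsf a^{\pi(\ell)}\mathsf d),\qquad\operatorname{val}(\mathsf w_\pi)=\sum_{k=1}^{\ell}\pi(k)\,2^{\ell-k+1}\le L .$$

By the rearrangement inequality, the increasing permutation is the unique minimizer of the value, and the decreasing one is the unique maximizer. Denote their words by $\mathsf w_\uparrow$ and $\mathsf w_\downarrow$.

*One exchange.* Take a chain of $\mathsf w_\uparrow$ in a marked network. Among the $2\nu+1$ prefixes consisting of $0,1,\dots,\ell$ bracketed factors, three are equivalent. Write them as $P\approx PS\approx PSS'$, with nonempty segments $S,S'$. Then

$$PS'\approx PSS'\approx P,\qquad\text{hence}\qquad PS'S\approx PS\approx PSS' .$$

Exchange $S$ and $S'$, together with their marks. The truth values of all $p$ formulas are preserved. The sizes of all marked sets are preserved too, because the three junction nodes have identical marks. The value of the chain increases by an integer between 1 and $L$. For $\mathsf w_\downarrow$, the same operation decreases the value by such an integer.

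*A prescribed change.* Let $\rho=L!$, and call $L\rho$ chains of the same word a *batch*. Choose an available exchange in each chain of a batch. Some amount $\varepsilon\le L$ occurs at least $\rho$ times, and we perform $\rho/\varepsilon$ of those exchanges. The balance changes by exactly $+\rho$ for a batch of $\mathsf w_\uparrow$, and by exactly $-\rho$ for a batch of $\mathsf w_\downarrow$.

*All tests at once.* Let $\mathcal N_0$ have $p+1$ batches of each of the two words, with $\kappa$ chosen so that its balance is $e_0$. Given $\mathcal N_k$, mark witnessing sets for every test that it satisfies, and empty sets for the other tests. Obtain $\mathcal N_{k+1}$ from a batch not used before, raising the balance by $\rho$ if $k$ is even and lowering it by $\rho$ if $k$ is odd.

Every test satisfied by $\mathcal N_k$ is satisfied by $\mathcal N_{k+1}$. The set of satisfied tests can grow at most $p$ times. Hence two consecutive networks among $\mathcal N_0,\dots,\mathcal N_{p+1}$ satisfy exactly the same tests. Their balances are $e_0$ and $e_0+\rho$. ∎

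**Proof of Proposition 4.1:** Excite $b_1,b_2,b_3$. The shared nodes are $t_1,\dots,t_4$, with known edges $b_k\to t_k$ and $b_k\to t_4$ for $k=1,2,3$. Assume that all known transfer functions are nonzero. After a diagonal change of coordinates in $\mathbb C^3$, the signals of the shared nodes span the projective points

$$\mathsf X=(1:0:0),\quad\mathsf Y=(0:1:0),\quad\mathsf O=(0:0:1),\quad\mathsf U=(1:1:1).$$

*Networks from ruler constructions.* A *term* $\tau$ is an expression in these four points and the operations $\vee$ (sum of subspaces) and $\wedge$ (intersection). Let $[\tau]\subseteq\mathbb C^3$ be its value. Call $\tau$ *proper* if every sum in it is direct. We build a subnetwork with a *root* for each term, using fresh nodes for each occurrence of a subterm.

- For one of the four points, the root receives one unknown edge, from the corresponding shared node.
- For $\tau_1\vee\tau_2$, a new root receives unknown edges from $t_1,t_2,t_3$. One new measured node receives known edges from this root and from the roots of $\tau_1$ and $\tau_2$.
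- For $\tau_1\wedge\tau_2$, a new root receives unknown edges from $t_1,t_2,t_3$. For each $k=1,2$, a new measured node receives known edges from this root and from the root of $\tau_k$.

The resulting network is acyclic and separable. A perturbation $\Delta$ shifts the signal of a root $j$ by $z_j=\sum_i\Delta_{ji}u_i$, and these shifts determine $\Delta$. In the first case, $z_j$ ranges over the one-dimensional subspace given by the point. In the other cases it ranges over $\mathbb C^3$. The kernel of $K$ is defined by the equations $\sum_jG_{cj}z_j=0$ at the measured nodes $c$.

We claim that, for a proper term $\tau$, the shift at its root maps $\ker K$ isomorphically onto $[\tau]$. This is clear for a point. Inductively, the solutions for the two subterms are parametrized by $z_1\in[\tau_1]$ and $z_2\in[\tau_2]$. For $\vee$, the new equation makes the shift at the root a combination of $z_1,z_2$ with fixed nonzero coefficients, and the claim follows because the sum is direct. For $\wedge$, the new equations make $z_1$ and $z_2$ fixed nonzero multiples of that shift, and the claim again follows.

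So the network of a proper term is identifiable, globally or locally, exactly when $[\tau]=0$.

*Arithmetic.* Define the terms

$$\ell_0=\mathsf O\vee\mathsf X,\qquad\ell_1=\mathsf U\vee\mathsf X,\qquad\ell_\infty=\mathsf X\vee\mathsf Y,$$

$$\mathsf F=\ell_1\wedge(\mathsf O\vee\mathsf Y),\qquad\mathsf I=\ell_0\wedge(\mathsf U\vee\mathsf Y),\qquad\mathsf D=\ell_\infty\wedge(\mathsf F\vee\mathsf I).$$

The last three have values $(0:1:1)$, $(1:0:1)$ and $(1:-1:0)$. Say that a term *represents* $x$ if its value is $(x:0:1)$. For $\tau,\tau'$ representing $x,y$, put

$$\operatorname{add}(\tau,\tau')=\Big(\big((\tau\vee\mathsf Y)\wedge\ell_1\big)\vee\big((\tau'\vee\mathsf F)\wedge\ell_\infty\big)\Big)\wedge\ell_0,$$

$$\operatorname{dbl}(\tau)=\Big(\big((\tau\vee\mathsf Y)\wedge(\mathsf O\vee\mathsf U)\big)\vee\mathsf D\Big)\wedge\ell_0 .$$

The first term intersects $\ell_0$ with the line through $(x:1:1)$ and $(y:-1:0)$, so it represents $x+y$. The second intersects $\ell_0$ with the line through $(x:x:1)$ and $(1:-1:0)$, so it represents $2x$. For all $x,y$, each $\vee$ joins two distinct points and each $\wedge$ intersects two distinct lines. Both operations therefore preserve properness.

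*The family.* The start block is the root of the term $\mathsf O$. The blocks $\mathsf a$ and $\mathsf d$ are the parts added in passing from $\tau$ to $\operatorname{add}(\tau,\mathsf I)$ and to $\operatorname{dbl}(\tau)$. In both, $\tau$ occurs once, so its root is the entry and the new root is the exit.

Use $\operatorname{add}$ to combine the $N$ chains into a term $\tau_\Sigma$ representing $\Sigma=\sum_k\operatorname{val}(\mathsf w_k)$. Let $\tau_\kappa$ be the term of the word $\mathsf a^\kappa$. The network of the family is that of

$$\tau_\Sigma\wedge(\tau_\kappa\vee\mathsf Y).$$

This term is proper, and its value is zero exactly when $\Sigma\ne\kappa$.

To count the edges, let $d=|E^\Delta|-3n_C$. It equals 1 for each of the four points, $d_1+d_2$ for $\vee$, and $d_1+d_2-3$ for $\wedge$. Hence $d=1$ for all our point terms, $d=2$ for all our line terms, and $d=0$ for the final term.

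*No known edge.* Now declare every edge unknown, measure $t_1,\dots,t_4$ in addition, and excite the roots of all subterms. The added data are the transfer functions from the $b_k$ to the shared nodes, those from the roots to the original measured nodes, and zeros. They reveal exactly the formerly known edges. The set of matrices consistent with the data is therefore unchanged. ∎

**Proof of Proposition 4.2:** Signals now lie in $\mathbb C^2$. Write $[u,u']$ for their determinant.

*The multiplier.* For two nodes $i,k$, the subnetwork $\operatorname{mul}(i,k)$ has four new nodes $p,q,o,o'$, with edges given by

$$u_p=g_1u_i+\theta_1u_k,\quad u_q=g_2u_k+\theta_2u_p,\quad u_o=g_3u_p+\theta_3u_q,\quad u_{o'}=\theta_4u_o .$$

The $g$'s are known and the $\theta$'s are unknown. The nodes $q,o'$ are measured, and $o$ is the *output*. For all values of the unknowns,

$$[u_o,u_q]=g_3[u_p,u_q]=g_1g_2g_3[u_i,u_k].\tag{7}$$

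Assume that all $g$'s and $\theta$'s are nonzero and that $[u_i,u_k]\ne0$. Consider an alternative network in which $\tilde u_i=\lambda_iu_i$ and $\tilde u_k=\lambda_ku_k$. We claim that it can reproduce both measurements exactly when $\lambda_i\lambda_k\neq0$. In that case the four $\tilde\theta$'s are unique, depend continuously on $\lambda_i,\lambda_k$, and satisfy

$$\tilde\theta_4=\theta_4/(\lambda_i\lambda_k),\qquad\tilde u_o=\lambda_i\lambda_k\,u_o .\tag{8}$$

Indeed, by (7), the equality $[\tilde u_{o'},\tilde u_q]=[u_{o'},u_q]$ forces $\tilde\theta_4\lambda_i\lambda_k=\theta_4$. Together with $\tilde u_{o'}=u_{o'}$, this gives $\lambda_i\lambda_k\ne0$ and (8).

Conversely, let $\lambda_i\lambda_k\neq0$. In the basis $u_i,u_k$, the equation $\tilde u_q=u_q$ reads

$$\tilde\theta_2\lambda_i=\theta_2,\qquad(g_2+\tilde\theta_1\tilde\theta_2)\lambda_k=g_2+\theta_1\theta_2 ,$$

which determines $\tilde\theta_2$ and $\tilde\theta_1$. By (7), the vector $\lambda_i\lambda_ku_o-g_3\tilde u_p$ then has zero determinant with $u_q\neq0$. So it equals $\tilde\theta_3u_q$ for a unique $\tilde\theta_3$. With $\tilde\theta_4$ as in (8), both measurements are reproduced. These formulas are continuous, which proves the claim.

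*The family.* Excite $b_1,b_2$, and add unknown edges $b_1\to n_1$ and $b_2\to n_2$. The shared nodes are $b_1,b_2,n_1$. We identify each multiplier with its output.

- The start block is $\operatorname{mul}(b_1,b_2)$.
- Block $\mathsf a$, with entry $i$, is $\operatorname{mul}(i,n_1)$.
- Block $\mathsf d$, with entry $i$, is $\operatorname{mul}(i,\operatorname{mul}(i,b_2))$.

The remainder has two branches. The first multiplies $n_2$ successively by the final exits of the $N$ chains. The second multiplies $n_2$ by the final exit of an additional chain $\mathsf a^\kappa$. In the last multiplier of each branch, we declare $\theta_4$ known. The network is acyclic, and $|E^\Delta|$ and $n_Bn_C$ both equal four times the number of multipliers.

The inputs of every multiplier have generically independent signals, by induction on the order of construction. This is clear for $b_1,b_2$. In any other multiplier, the input constructed last is an output $u_o=g_3u_p+\theta_3u_q$ with $u_p,u_q$ independent. The other input has a nonzero signal that does not depend on this $\theta_3$, so the two are generically independent.

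*Networks with the same data.* Let $G$ be generic, and let an alternative network scale the edges into $n_1,n_2$ by $\lambda,\mu$. Apply the claim to the multipliers in order. It forces $\lambda\mu\ne0$, and the signal at the end of the chain of a word $\mathsf w$ is scaled by $\lambda^{\operatorname{val}(\mathsf w)}$. By (8), the two known edges $\theta_4$ impose

$$\mu\lambda^{\kappa+e}=\mu\lambda^{\kappa}=1 .$$

Conversely, each nonzero solution $(\lambda,\mu)$ yields exactly one network with the same data.

These networks thus correspond bijectively to the $\lambda\in\mathbb C\setminus\{0\}$ with $\lambda^e=1$. If $e\ne0$, there are exactly $|e|$ of them. If $e=0$, they form a continuous curve through $G$. ∎

**Proof of Theorem 4.1:** The condition of Proposition 3.1 is expressed by a formula. So are the statement $n_B=2$ and the reachability of all tails. The existence of a cut of positive excess is a test: its sets encode the separation and the heights, its formula expresses Definition 5, and its relation $\Lambda$ expresses positivity of the excess. With Theorem 3.1, this proves the positive statements.

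For the negative statements, take any path-based condition. Apply Lemma 4.1 with $e_0=0$ to either family of Proposition 4.1. The condition takes the same value on a generically identifiable network and on one that is not generically locally identifiable. This proves (i) and (iii).

For (ii), use the family of Proposition 4.2. Taking $e_0=0$ gives two networks on which the condition agrees, exactly one of which is generically locally identifiable. Taking $e_0=1$ does the same for generic identifiability.

Finally, reversing all edges and exchanging $\mathcal B$ with $\mathcal C$ transposes the data. This preserves identifiability, separability and the class of path-based conditions. ∎

### C. Proof of Section V

**Proof of Proposition 5.1:** Let $P$ and $L$ range over the seven points and the seven lines of the Fano plane. Take excited nodes $b_L$, measured nodes $c_P$, and further nodes $t_P$ and $h_L$.

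- For each of the 21 *flags* $P\in L$, add the known edges $b_L\to t_P$ and $h_L\to c_P$, and the unknown edge $t_P\to h_L$.
- For each of the 28 pairs with $P\notin L$, add the unknown *direct* edge $b_L\to c_P$.

The network is separable. Set all known transfer functions to 1. The columns of $K$ for the direct edges are the unit vectors of the non-flag pairs, so it suffices to examine the block indexed by flags.

The entry for the edge $t_P\to h_L$ and the pair $(b_{L'},c_{P'})$ is 1 if $P\in L'$ and $P'\in L$, and 0 otherwise. Since two points determine a line, for $P'\in L'$ this entry is 1 exactly when $P=P'$ or $L=L'$. The block is therefore $J^\top J-I$, where $J$ is the $14\times21$ incidence matrix between points or lines and flags.

If $Q$ is the point–line incidence matrix, then

$$JJ^\top=\begin{bmatrix}3I&Q\\Q^\top&3I\end{bmatrix},\qquad QQ^\top=2I+\mathbf 1\mathbf 1^\top .$$

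The eigenvalues of $JJ^\top$ are thus $0$, $6$ and $3\pm\sqrt2$. Hence 1 is not an eigenvalue of $J^\top J$, and $K$ is invertible at this point. The network is generically identifiable.

Suppose that a bijection $\sigma$ has the three stated properties. By the first, each direct edge is assigned to its own endpoints. Each edge $t_P\to h_L$ is then assigned to a flag pair $(b_{L'},c_{P'})$, with $L'=L$ or $P'=P$.

By the second property, at most one edge with head $h_L$ is assigned to $b_L$, so at most seven edges have $L'=L$. By the third, at most one edge with tail $t_P$ is assigned to $c_P$, so at most seven have $P'=P$. This accounts for at most 14 of the 21 edges, a contradiction. ∎
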